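\documentclass[11pt,fleqn]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newcommand\N{{\mathbb N}}
\newcommand\R{{\mathbb R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[Constrained approximation in TVS]{Universal approximation under constraints in topological vector spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the approximation of continuous maps between topological vector spaces by neural networks that obey input-dependent convex constraints exactly, or whose decoder is drawn from a prescribed family of maps. We prove universal approximation over a compact set $K$ whenever the output space is locally convex or $K$ has property C, with no assumption on the input space. Each alternative is sharp. For outputs in $\ell_p$, $0<p<1$, the theorems hold if and only if $K$ has property C. Over the Hilbert cube, they hold for a metrizable output space if and only if it is locally convex. In particular, the Stone--Weierstrass theorem for modules characterizes local convexity among metrizable spaces.
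\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Learning an operator means approximating a continuous map between two spaces of functions. A common architecture does so by composing an encoder with finite dimensional range, a neural network, and a linear decoder. The density of such compositions goes back to \cite{Chen-Chen}, and the Banach space theory is surveyed in \cite{Kovachki}. Inputs or outputs in topological vector spaces (TVSs) are treated in \cite{BG,Ismailov,Saini}, and Oliveira and Pestov \cite{OP} obtain linear encoders for maps between arbitrary locally convex spaces.

Our starting point is the article of Zappala \cite{Zappala}. It shows that a continuous map $T:X\longrightarrow Y$ can be approximated over a compact $K\subset X$ when $X$ and $Y$ are locally convex (Theorems~3.1 and~3.3 there), and when $X$ is paracompact and $K$ has finite covering dimension (Theorem~4.2 there). We weaken these hypotheses and strengthen the conclusion. Nothing is assumed about $X$, and finite dimension is replaced by property C, which many infinite dimensional compacts have. In the conclusion, the output of the network is required to lie in a convex set $\Phi(x)$ that varies with the input $x$. Alternatively, the decoder is required to come from a prescribed family of maps. Exact constraints have been studied for finite dimensional outputs in \cite{Kratsios,HardNet}, and for polyhedra in function spaces in \cite{HN}.

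The approximation problem with a prescribed decoder amounts to the Stone--Weierstrass theorem for $C(K)$-submodules of $C(K,Y)$. This theorem is classical for locally convex $Y$ \cite{Buck,Prolla}. For other spaces, it has been studied under additional hypotheses such as finite dimension of $K$, see \cite{Khan,TTK}. Property C was introduced in \cite{AG,Haver}, and its use for gluing local approximations is a standard technique, see \cite{Gutev,Uspenskij}. Characterizations of property C by other selection problems are given in \cite{GV,Uspenskij}, and near-selections without local convexity are studied in \cite{DvM}.

The universal approximation results are Theorem~\ref{thm:constraints} and Theorem~\ref{thm:dictionary}. Most of the work goes into their converses, Theorem~\ref{thm:obstruction} and Theorem~\ref{thm:characterization}. The compacts over which the results hold for every output space are exactly those with property C. The metrizable output spaces for which they hold over every compact are exactly the locally convex ones. These converses concern the strengthened conclusions. The unconstrained problem is tied to admissibility in the sense of Klee \cite{Cauty,Klee,Shuchat}, and our obstructions occur even where that problem is always solvable.

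\section{Preliminaries}

This section fixes the notation and states the known results that we use. General references are \cite{KPR,Rudin} for TVSs and \cite{Engelking} for dimension theory.

All TVSs are real and Hausdorff, and all compacts are Hausdorff and nonempty. The space $C(K,Y)$ of continuous maps carries the topology of uniform convergence, and $C(K)=C(K,\R)$. A continuous map has \emph{finite rank} if its values span a finite dimensional subspace. The topology of a metrizable TVS is given by an \emph{$F$-norm}, which satisfies $\|y+y'\|\leq\|y\|+\|y'\|$, and $\|ty\|\leq\|y\|$ for $|t|\leq1$. An \emph{$F$-space} is a complete metrizable TVS. On $\ell_p$, $0<p<1$, we use the $F$-norm $\|y\|=\sum_j|y_j|^p$. We will need the following result of Kalton \cite{Kalton}, see also \cite[Chapter~4]{KPR}.

\begin{theorem}[Kalton]\label{thm:Kalton}
If an $F$-space is not locally convex, then some continuous linear functional on one of its closed subspaces has no continuous linear extension to the whole space.
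\end{theorem}

\begin{definition}
A compact $K$ has \emph{property C}, or is a \emph{C-space}, if for every sequence $\mathcal A_1,\mathcal A_2,\ldots$ of open coverings of $K$ there are families $\mathcal B_1,\mathcal B_2,\ldots$ of open sets with the following properties: the members of each $\mathcal B_k$ are pairwise disjoint, every member of $\mathcal B_k$ lies in a member of $\mathcal A_k$, and $\bigcup_k\mathcal B_k$ covers $K$.
\end{definition}

Every compact of finite covering dimension is a C-space. So is every metrizable compact that is a countable union of finite dimensional subspaces \cite{AG,Engelking}. An infinite dimensional example in $\ell_2$ is $\bigcup_k\{x\ |\ \|x\|_2\leq1/k,\ x_j=0\text{ for }j>k\}$.

A closed set $L\subset K$ \emph{separates} two sets $A$ and $B$ if $K\setminus L$ is the union of two disjoint open sets, one containing $A$ and the other $B$.

\begin{definition}\label{def:SID}
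A compact $K$ is \emph{strongly infinite dimensional} if it has a sequence of pairs $(A_j,B_j)$ of disjoint closed subsets such that $\bigcap_jL_j\neq\emptyset$ whenever each $L_j$ is a closed set separating $A_j$ and $B_j$.
\end{definition}

The Hilbert cube $Q=[-1,1]^{\N}$ is strongly infinite dimensional, as a consequence of Brouwer's theorem \cite{Engelking}. It is homeomorphic to a compact convex subset of $\ell_2$.

We fix a continuous non-polynomial activation function $\sigma:\R\longrightarrow\R$. A \emph{shallow network} is a map $f:\R^n\longrightarrow\R^m$ of the form $f(t)=M_2\,\sigma(M_1t+b)$, where $M_1,M_2$ are matrices and $\sigma$ acts coordinatewise. Shallow networks approximate every continuous map $\R^n\longrightarrow\R^m$ uniformly on compacts \cite[Theorem~3.1]{Pinkus}.

Given a compact subset $K$ of a TVS $X$, we also fix any family $\mathcal F$ of continuous real functions on $X$ that separates the points of $K$. Such a family exists because $X$ is completely regular. An \emph{encoder} is a map $P=(u_1,\ldots,u_n):X\longrightarrow\R^n$ whose components are distinct members of $\mathcal F$. Feature families of this kind are used in \cite{Ismailov}.

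Finally, we use the sparsemax layer $\pi:\R^m\longrightarrow\R^m$ of \cite{Sparsemax}. Writing $t_+=\max\{t,0\}$, it is given by
\begin{equation}\label{eq:sparsemax}
\pi(z)_i=(z_i-\tau(z))_+,\qquad \tau(z)=\max_{\emptyset\neq S\subset\{1,\ldots,m\}}\frac{1}{|S|}\Big(\sum_{i\in S}z_i-1\Big).
\end{equation}
Here $\tau(z)$ is the unique number with $\sum_i(z_i-\tau(z))_+=1$. Thus $\pi$ takes values in the simplex $\Delta_m=\{t\in[0,1]^m\ |\ \sum_it_i=1\}$. The formula shows that $\tau$ is $1$-Lipschitz for the maximum norm.

\section{Constrained universal approximation in topological vector spaces}

In this section we prove the two approximation theorems. We begin by describing the constraints that are allowed.

\begin{definition}
A \emph{constraint} $\Phi$ assigns a convex set $\Phi(x)\subset Y$ to each $x\in K$. We write $\Phi^\circ(x)$ for the set of vectors $y$ that belong to $\Phi(x')$ for all $x'$ in some neighborhood of $x$ in $K$, which may depend on $y$. A map $T\in C(K,Y)$ is \emph{compatible} with $\Phi$ if $T(x)\in\overline{\Phi^\circ(x)}$ for every $x\in K$.
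\end{definition}

Each set $\{x\ |\ y\in\Phi^\circ(x)\}$ is open, as in Browder's selection argument \cite{Browder}. Compatibility holds, for instance, in the following cases.
\begin{itemize}
\item The set $\Phi(x)$ does not depend on $x$, and its closure contains $T(K)$. The choice $\Phi(x)=Y$ gives the unconstrained problem.
\item We have $T(x)\in\Phi(x)=\{y\ |\ c_1(x,y)\leq0,\ldots,c_r(x,y)\leq0\}$, where the $c_j$ are continuous in $x$ and convex in $y$, and for each $x$ some $y_x$ satisfies all the inequalities strictly. Indeed, $(1-t)T(x)+ty_x\in\Phi^\circ(x)$ for $0<t\leq1$.
\item Vectors $y_j$ are given, each of which may be used only on an open set $O_j$. Then $\Phi(x)=\spn\{y_j\ |\ x\in O_j\}$, and it suffices that $T(x)\in\overline{\Phi(x)}$.
\end{itemize}

The hypotheses on $K$ and $Y$ enter only through the next lemma. Its proof is the standard gluing argument for C-spaces.

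\begin{lemma}\label{lem:gluing}
Let $K$ be a compact and $Y$ a TVS, and suppose that $Y$ is locally convex or $K$ is a C-space. Let $T\in C(K,Y)$, and let $\mathcal L$ be a family of continuous maps $g:O_g\longrightarrow Y$, defined on open subsets of $K$, such that
\[
T(x)\in\overline{\{g(x)\ |\ g\in\mathcal L,\ x\in O_g\}}\quad\text{for every }x\in K.
\]
Then for every neighborhood $U$ of $0$ there are $g_1,\ldots,g_m\in\mathcal L$ and a partition of unity $\{\eta_i\}_{i=1}^m$ on $K$, with $\supp\eta_i\subset O_{g_i}$, such that $T(x)-\sum_i\eta_i(x)g_i(x)\in U$ for every $x\in K$.
\end{lemma}
\begin{proof}
For an open neighborhood $V$ of $0$, the sets $\{x\in O_g\ |\ T(x)-g(x)\in V\}$, $g\in\mathcal L$, form an open covering $\mathcal A(V)$ of $K$. If $Y$ is locally convex, we take a convex $V\subset U$ and a partition of unity subordinate to a finite subcovering of $\mathcal A(V)$. The error $\sum_i\eta_i(x)(T(x)-g_i(x))$ then lies in $V$.

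Suppose that $K$ is a C-space. Choose balanced open neighborhoods $V_k$ of $0$ with $V_0\subset U$ and $V_k+V_k\subset V_{k-1}$, so that $V_1+\cdots+V_r\subset U$ for every $r$. Property C, applied to the coverings $\mathcal A(V_k)$ with $k\geq1$, gives families $\mathcal B_k$. By compactness, $K$ is covered by distinct sets $G_1,\ldots,G_m$ with $G_i\in\mathcal B_{k(i)}$. Pick $g_i\in\mathcal L$ such that $G_i\subset O_{g_i}$ and $T-g_i$ maps $G_i$ into $V_{k(i)}$. Let $\{\eta_i\}$ be a partition of unity with $\supp\eta_i\subset G_i$. At a given point $x$, the indices with $\eta_i(x)\neq0$ have distinct values of $k(i)$, since each $\mathcal B_k$ is disjoint. Therefore
\[
\sum_i\eta_i(x)(T(x)-g_i(x))\in V_1+\cdots+V_r\subset U,\qquad r=\max_ik(i).\qedhere
\]
\end{proof}

To preserve a constraint, a network has to reproduce the zeros of a partition of unity outside the sets of the covering, and it has to keep the sum equal to $1$. The sparsemax layer achieves both.

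\begin{lemma}\label{lem:network}
Let $K$ be a compact subset of a TVS $X$, and let $0<\delta<1$.
\begin{itemize}
\item[(a)] For every $a\in C(K,\R^m)$ there are an encoder $P$ and a shallow network $f$ such that $\|a(x)-fP(x)\|_\infty<\delta$ on $K$.
\item[(b)] Let $\{\eta_i\}_{i=1}^m$ be a partition of unity on $K$ with $\supp\eta_i\subset O_i$, where $O_i$ is open in $K$. Then there are an encoder $P$ and a shallow network $f$ such that $w=\pi fP$ satisfies $|w_i-\eta_i|<\delta$ on $K$ and $w_i=0$ on $K\setminus O_i$, for every $i$.
\end{itemize}
\end{lemma}
\begin{proof}
By the Stone--Weierstrass theorem, there are an encoder $P$ and a polynomial map $q$ with $\|a-qP\|_\infty<\delta/2$ on $K$. Approximating $q$ on $P(K)$ by a shallow network proves (a).

For (b), choose continuous functions $\theta_i:K\longrightarrow[0,1]$ equal to $0$ on $\supp\eta_i$ and to $1$ outside $O_i$, and set $a_i=\eta_i-\theta_i$. Then $(a_i)_+=\eta_i$, so $\tau(a(x))=0$ for all $x\in K$. Apply (a) with accuracy $\delta/2$. For $x\in K$ and $z=fP(x)$ we have $|\tau(z)|<\delta/2$, and hence $|z_i-\tau(z)-a_i(x)|<\delta$. Taking positive parts gives $|w_i(x)-\eta_i(x)|<\delta$. If $x\notin O_i$, then $a_i(x)=-1$, so $z_i-\tau(z)<0$ and $w_i(x)=0$.
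\end{proof}

\begin{theorem}\label{thm:constraints}
Let $X$ and $Y$ be TVSs and let $K\subset X$ be compact. Suppose that $Y$ is locally convex or that $K$ is a C-space. Let $T\in C(K,Y)$ be compatible with a constraint $\Phi$. Then for every neighborhood $U$ of $0$ in $Y$ there are an encoder $P:X\longrightarrow\R^n$, a shallow network $f:\R^n\longrightarrow\R^m$ and a linear map $D:\R^m\longrightarrow Y$ such that $N=D\pi fP$ satisfies
\begin{equation}\label{eq:main}
N(x)\in\Phi(x)\quad\text{and}\quad T(x)-N(x)\in U\qquad\text{for every }x\in K.
\end{equation}
\end{theorem}
\begin{proof}
Let $V$ be a neighborhood of $0$ with $V+V\subset U$. For $y\in Y$, consider the constant map with value $y$ on the open set $O_y=\{x\in K\ |\ y\in\Phi^\circ(x)\}$. By compatibility, Lemma~\ref{lem:gluing} applies to this family of maps. It gives $y_1,\ldots,y_m$ and a partition of unity with $\supp\eta_i\subset O_{y_i}$ and $T(x)-\sum_i\eta_i(x)y_i\in V$ on $K$.

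Set $Dt=\sum_it_iy_i$, and choose $0<\delta<1$ such that $Dt\in V$ whenever $\|t\|_\infty<\delta$. Let $w=\pi fP$ be given by Lemma~\ref{lem:network}(b). Then $T(x)-Dw(x)\in V+V\subset U$ on $K$. Moreover, $Dw(x)$ is a convex combination of vectors $y_i$ with $x\in O_{y_i}$. All these vectors lie in $\Phi(x)$, and so does $Dw(x)$.
\end{proof}

In the second theorem the decoder vectors may depend on the input, but they must be taken from a given family.

\begin{theorem}\label{thm:dictionary}
Let $X$, $Y$ and $K$ be as in Theorem~\ref{thm:constraints}, and let $\mathcal G\subset C(K,Y)$ be nonempty. A map $T\in C(K,Y)$ lies in the closure of the set of maps
\[
x\longmapsto\sum_{i=1}^mf_i(P(x))\,g_i(x),
\]
where $P$ is an encoder, $f=(f_1,\ldots,f_m)$ is a shallow network and $g_i\in\mathcal G$, if and only if
\begin{equation}\label{eq:pointwise}
T(x)\in\overline{\spn}\{g(x)\ |\ g\in\mathcal G\}\qquad\text{for every }x\in K.
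\end{equation}
\end{theorem}
\begin{proof}
Necessity follows by evaluating at $x$. Conversely, assume \eqref{eq:pointwise}, and let $U,V$ be neighborhoods of $0$ with $V+V\subset U$. We apply Lemma~\ref{lem:gluing} to $\mathcal L=\spn\mathcal G$ and expand the resulting sum. This gives $g_1,\ldots,g_m\in\mathcal G$ and $a\in C(K,\R^m)$ with $T(x)-\sum_ia_i(x)g_i(x)\in V$ on $K$. The sets $g_i(K)$ are compact, hence bounded. So there is $0<\delta<1$ such that $\sum_it_ig_i(x)\in V$ for all $x\in K$ and $\|t\|_\infty<\delta$. It remains to approximate $a$ by Lemma~\ref{lem:network}(a).
\end{proof}

Let us explain how the three theorems of \cite{Zappala} follow. Take for $\mathcal G$ the family of all constant maps. Then \eqref{eq:pointwise} always holds, and the approximator is $DfP$ with $D$ linear. Choosing a basis of the range of $D$ and absorbing a matrix into $f$, we may assume that $D$ is an isomorphism onto a finite dimensional subspace of $Y$. If $X$ is infinite dimensional, we identify $\R^n$ with any $n$-dimensional subspace of $X$. Otherwise we take for $\mathcal F$ a system of linear coordinates, so that $n\leq\dim X$ and the same identification is possible. This is the form of the approximator in \cite{Zappala}. For $\sigma(t)=t_+$, formula \eqref{eq:sparsemax} shows that $\pi f$ is an ordinary deep ReLU network. So Theorem~\ref{thm:constraints} also stays within that architecture.

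The freedom in the choice of $\mathcal F$ gives some control on the encoder. If the continuous dual of $X$ separates the points of $K$, then $P$ can be linear. If $K$ is metrizable and has dimension $d$, we can take for $\mathcal F$ the coordinates of an embedding of $K$ into $\R^{2d+1}$, extended continuously to $X$. One encoder with $n\leq2d+1$ then serves for all $Y$, $T$, $\Phi$, $\mathcal G$ and $U$.

\section{Obstructions in non-locally convex topological vector spaces}

We now show that neither of the two alternative hypotheses can be weakened. The obstructions do not depend on the kind of network. For Theorem~\ref{thm:constraints} we exclude all finite rank maps, and for Theorem~\ref{thm:dictionary} we exclude the whole module
\[
C(K)\mathcal G=\Big\{\sum_{i=1}^ma_ig_i\ \Big|\ m\in\N,\ a_i\in C(K),\ g_i\in\mathcal G\Big\}.
\]

A \emph{system of partitions} $\xi=(\xi_{k,i})$ on $K$ consists of a finite partition of unity $\{\xi_{k,i}\}_{i=1}^{n_k}$ for each $k\geq1$. A family $(a_{k,i})$ in $C(K)$ is \emph{carried} by $\xi$ if $a_{k,i}(x)=0$ whenever $\xi_{k,i}(x)=0$. It is \emph{finite} if all but finitely many of its members vanish identically. The first lemma turns the failure of property C into an inequality.

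\begin{lemma}\label{lem:notC}
Let $0<p<1$, and suppose that the compact $K$ is not a C-space. Then $K$ has a system of partitions $\xi$ with the following property. If $(a_{k,i})$ is carried by $\xi$ and $\sum_{k,i}|a_{k,i}|>1/2$ everywhere on $K$, then $\sum_{k,i}2^{-k}|a_{k,i}(x)|^p\geq1$ for some $x\in K$.
\end{lemma}
\begin{proof}
Let $\mathcal A_1,\mathcal A_2,\ldots$ be open coverings for which property C fails. Set
\[
\gamma_k=2^{-(2k+1)/(1-p)},\qquad r_k=\lceil2^k\gamma_k^{-p}\rceil,
\]
and split the positive integers into consecutive blocks $J_k$ with $|J_k|=r_k$. For each $k$, choose a finite partition of unity such that the covering by the sets $\{\xi_{k,i}>0\}$ refines $\mathcal A_j$ for every $j\in J_k$.

Let $(a_{k,i})$ be as in the statement, and suppose that the conclusion fails. Then $\sum_i|a_{k,i}|^p<2^k$ on $K$ for every $k$. For a nonempty set $S\subset\{1,\ldots,n_k\}$, define the open set
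\[
G_{k,S}=\Big\{x\in K\ \Big|\ \min_{i\in S}|a_{k,i}(x)|>\max_{l\notin S}|a_{k,l}(x)|\Big\},
\]
where an empty maximum is $0$. It lies in $\{\xi_{k,i}>0\}$ for each $i\in S$. If $S\neq S'$ have the same cardinality, then $G_{k,S}\cap G_{k,S'}=\emptyset$, as we see by comparing an index in $S\setminus S'$ with one in $S'\setminus S$. When $j$ is the $r$-th element of $J_k$, we put $\mathcal B_j=\{G_{k,S}\ |\ |S|=r\}$. This is a disjoint open family, and each of its members lies in a member of $\mathcal A_j$.

We claim that these families cover $K$. Let $x\in K$. Since $\sum_{k\geq1}2^{-k-1}=1/2$, there is a $k$ such that
\[
2^{-k-1}<\sum_i|a_{k,i}(x)|\leq2^k\max_i|a_{k,i}(x)|^{1-p}.
\]
Hence $S=\{i\ |\ |a_{k,i}(x)|>\gamma_k\}$ is nonempty. Also $|S|\gamma_k^p<2^k$, so $|S|\leq r_k$. Since $x\in G_{k,S}$, the claim follows. It contradicts the choice of the coverings $\mathcal A_j$.
\end{proof}

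A general non-locally convex space has no coordinates in which to estimate a sum. The next lemma provides a substitute: a sequence of averages of small vectors whose combinations cannot cancel.

\begin{lemma}\label{lem:averages}
Let $Y$ be a metrizable TVS that is not locally convex. There are $\varepsilon_0>0$ and vectors $v_{k,i}\in Y$, for $k\geq0$ and $1\leq i\leq n_k$, with $\|v_{k,i}\|<2^{-k}$, whose averages $b_k=\frac1{n_k}\sum_iv_{k,i}$ have the following property. If $(t_k)$ is a finitely supported real sequence with sum $t\geq1$, and $|t_k|\leq2t$ for all $k$, then $\|\sum_kt_kb_k\|\geq\varepsilon_0$.
\end{lemma}
\begin{proof}
The completion $\widehat Y$ is an $F$-space that is not locally convex. By Theorem~\ref{thm:Kalton}, there is a continuous linear functional $\lambda$ on a closed subspace $Z\subset\widehat Y$ that has no continuous linear extension. Choose $\varepsilon_0>0$ such that $\|z\|\geq2\varepsilon_0$ whenever $z\in Z$ and $\lambda(z)=1$.

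Let $W_k=\conv\{y\in\widehat Y\ |\ \|y\|<2^{-k}\}$. This is a balanced convex neighborhood of $0$, so its Minkowski functional is a continuous seminorm. If $|\lambda|<1$ on $W_k\cap Z$, this seminorm would dominate $\lambda$, and the Hahn--Banach theorem would extend $\lambda$ continuously. As $W_k$ is balanced, it follows that there is $z_k\in W_k\cap Z$ with $\lambda(z_k)=1$.

Write $z_k$ as a convex combination of vectors of $F$-norm less than $2^{-k}$. Approximate these vectors by vectors of $Y$, and the coefficients by nonnegative rationals with sum $1$. Repeating vectors as needed, we obtain $v_{k,1},\ldots,v_{k,n_k}\in Y$ with $\|v_{k,i}\|<2^{-k}$ and $\|b_k-z_k\|<2^{-k-2}\varepsilon_0$. For $(t_k)$ as in the statement, $\lambda$ takes the value $1$ at $\sum_k(t_k/t)z_k$. Therefore
\[
\Big\|\sum_kt_kb_k\Big\|\geq\Big\|\sum_k\frac{t_k}{t}b_k\Big\|\geq\Big\|\sum_k\frac{t_k}{t}z_k\Big\|-2\sum_{k\geq0}\|b_k-z_k\|\geq\varepsilon_0.\qedhere
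\]
\end{proof}

To use these averages, we need a point of $K$ at which the coefficients of an approximator have equal size within every level $k$, and at which their signs are known. We obtain it from the classical coincidence property of strongly infinite dimensional compacts. The auxiliary map in the proof is modeled on the one in Nash's existence proof for equilibria \cite{Nash}.

\begin{lemma}\label{lem:coincidence}
Let $K$ be a strongly infinite dimensional compact, and let $n_1,n_2,\ldots$ be positive integers. There are a system of partitions $\xi$ with these sizes and continuous functions $s_{k,i}:K\longrightarrow[-1,1]$ with the following property. For every family $(a_{k,i})$ carried by $\xi$ there is $x\in K$ such that, for all $k$ and $i$,
\[
|a_{k,1}(x)|=\cdots=|a_{k,n_k}(x)|\qquad\text{and}\qquad s_{k,i}(x)a_{k,i}(x)=|a_{k,i}(x)|.
\]
\end{lemma}
\begin{proof}
Let $(A_j,B_j)$ be as in Definition~\ref{def:SID}, and choose a continuous $u:K\longrightarrow Q$ with $u_j=-1$ on $A_j$ and $u_j=1$ on $B_j$. Then every continuous $h:K\longrightarrow Q$ agrees with $u$ at some point. Indeed, for $0<\delta<1$ the zero set of $u_j-(1-\delta)h_j$ separates $A_j$ and $B_j$, so these zero sets have a common point. Hence the nested closed sets $\{x\ |\ |u_j(x)-h_j(x)|\leq\delta\text{ for all }j\}$ are nonempty, and by compactness so is their intersection.

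After enumerating the coordinates, we regard $\Omega=\prod_k(\Delta_{n_k}\times[-1,1]^{n_k})$ as a subset of $Q$. The nearest point projections in the finite dimensional factors define a retraction $\rho:Q\longrightarrow\Omega$. Let $\xi_{k,i}$ and $s_{k,i}$ be the coordinates of $\rho u$ in $\Delta_{n_k}$ and $[-1,1]^{n_k}$, respectively. Every continuous $h:K\longrightarrow\Omega$ agrees with $\rho u=(\xi,s)$ at some point, since $u(x)=h(x)$ implies $\rho u(x)=h(x)$.

Given $(a_{k,i})$, put $\beta_{k,i}=\max_l|a_{k,l}|-|a_{k,i}|\geq0$, and define $h=(\xi',s'):K\longrightarrow\Omega$ by
\[
\xi'_{k,i}=\frac{\xi_{k,i}+\beta_{k,i}}{1+\sum_l\beta_{k,l}},\qquad s'_{k,i}=\max\{-1,\min\{1,s_{k,i}+a_{k,i}\}\}.
\]
We evaluate all functions at a point $x$ where $h$ agrees with $(\xi,s)$. The equation $s'_{k,i}=s_{k,i}$ forces $s_{k,i}=1$ if $a_{k,i}>0$, and $s_{k,i}=-1$ if $a_{k,i}<0$. This proves the second assertion. The equation $\xi'_{k,i}=\xi_{k,i}$ reads $\beta_{k,i}=\xi_{k,i}\sum_l\beta_{k,l}$. Fix $k$. If all $a_{k,l}$ vanish, the first assertion is clear. Otherwise let $i$ maximize $|a_{k,i}|$. Then $\beta_{k,i}=0$, while $\xi_{k,i}>0$ because the family is carried by $\xi$. So $\sum_l\beta_{k,l}=0$, which is the first assertion.
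\end{proof}

The last lemma converts a lower bound on convex combinations into a constraint. Most of its proof serves to arrange that the target map itself obeys the constraint.

\begin{lemma}\label{lem:constraint}
Let $Y$ be an infinite dimensional metrizable TVS, let $\xi$ be a system of partitions on a compact $K$, and let $v_{k,i}\in Y$ satisfy $\|v_{k,i}\|\leq2^{-k}$. Let $\varepsilon>0$. Suppose that every finite family $(a_{k,i})$ of nonnegative functions that is carried by $\xi$ and has sum $1$ satisfies
\begin{equation}\label{eq:large}
\Big\|\sum_{k,i}a_{k,i}(x)v_{k,i}\Big\|\geq4\varepsilon\qquad\text{for some }x\in K.
\end{equation}
Then there are a constraint $\Phi$ and a compatible map $T$ with the following property: if $N$ has finite rank and $N(x)\in\Phi(x)$ on $K$, then $\|T(x)-N(x)\|\geq\varepsilon$ for some $x$. If $Y$ is complete, we can also arrange that $T(x)\in\Phi(x)$ for all $x$.
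\end{lemma}
\begin{proof}
For the first assertion, choose vectors $d_{k,i}$ with $\sum\|d_{k,i}\|<\varepsilon$ such that the vectors $y_{k,i}=v_{k,i}+d_{k,i}$ are linearly independent. This can be done inductively, since finite dimensional subspaces of $Y$ have empty interior. The map $T=0$ is compatible with $\Phi(x)=\conv\{y_{k,i}\ |\ \xi_{k,i}(x)>0\}$, because $y_{k,i}\to0$ as $k\to\infty$. A finite rank map $N$ that obeys $\Phi$ takes values in the span of finitely many $y_{k,i}$. Its coordinates are continuous, and they form a family to which \eqref{eq:large} applies. Hence $\|N(x)\|\geq3\varepsilon$ for some $x$.

Suppose now that $Y$ is complete. We first construct $T$. Choose inductively linearly independent vectors $w_1,w_2,\ldots$ such that $\|w_j\|<2^{-j}\min\{\varepsilon,\mu_1,\ldots,\mu_{j-1}\}$, where
\[
\mu_j=\min\Big\{\Big\|\sum_{l\leq j}t_lw_l\Big\|\ \Big|\ \tfrac12\leq\max_{l\leq j}|t_l|\leq1\Big\}>0.
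\]
Then $\sum_j\|w_j\|<\varepsilon$ and $\sum_{l>j}\|w_l\|<\mu_j$. The linear map $t\mapsto\sum_jt_jw_j$ is injective on $\ell_\infty$. Indeed, if $\|t\|_\infty=1$ and $|t_j|\geq1/2$, the sum has $F$-norm at least $\mu_j-\sum_{l>j}\|w_l\|>0$. Let $h_1,h_2,\ldots:K\longrightarrow[0,1]$ list all monomials in the functions $\xi_{k,i}$, including the constant $1$, and define the continuous map
\[
T(x)=\sum_jh_j(x)w_j.
\]
If the sequences $\xi(x_1),\ldots,\xi(x_r)$ are distinct, then $T(x_1),\ldots,T(x_r)$ are linearly independent. In fact, a relation $\sum_lt_lT(x_l)=0$ implies $\sum_lt_lq(x_l)=0$ for every polynomial $q$ in the $\xi_{k,i}$, and such polynomials take arbitrary values at $x_1,\ldots,x_r$.

Next we construct $\Phi$. For each $k$, choose a finite set $Z_k\subset K$ such that every $x\in K$ satisfies $\|T(x)-T(z)\|<2^{-k}$ for some $z\in Z_k$. Consider the indices $\alpha=(k,i,z)$ with $1\leq i\leq n_k$ and $z\in Z_k$. We say that $\alpha$ is \emph{active} at $x$ if $\xi_{k,i}(x)>0$ and $\|T(x)-T(z)\|<2^{-k}$. This is an open condition on $x$. Let $L=\spn T(K)$. The sum of $L$ and a finite dimensional subspace is $\sigma$-compact, so it has empty interior by Baire's theorem. We can therefore choose inductively vectors $d_\alpha$ with $\sum_\alpha\|d_\alpha\|<\varepsilon$ such that the vectors
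\[
y_\alpha=T(z)+v_{k,i}+d_\alpha
\]
are linearly independent modulo $L$. Set
\[
\Phi(x)=\conv\big(\{T(x)\}\cup\{y_\alpha\ |\ \alpha\text{ is active at }x\}\big).
\]
For each $x$ and each $k$, some index $(k,i,z)$ is active at $x$. The corresponding vectors lie in $\Phi^\circ(x)$ and tend to $T(x)$ as $k\to\infty$. Thus $T$ is compatible with $\Phi$, and $T(x)\in\Phi(x)$.

Let $N$ have finite rank and obey $\Phi$, and write
\begin{equation}\label{eq:expansion}
N(x)=c(x)T(x)+\sum_\alpha c_\alpha(x)y_\alpha,
\end{equation}
where the coefficients are nonnegative with sum $1$, and $c_\alpha(x)=0$ unless $\alpha$ is active at $x$. The finite dimensional space $\spn N(K)$ lies in $L\oplus\spn\{y_\alpha\}$, and $c_\alpha(x)$ is a linear function of $N(x)$. Hence the $c_\alpha$ are continuous and only finitely many are not identically zero. It follows that $c=1-\sum_\alpha c_\alpha$ is continuous and that $cT$ has finite rank.

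By the independence property of $T$, the map $\xi$ takes only finitely many values on $\{c>0\}$. So this set is a disjoint union of open sets $O_1,\ldots,O_r$, on each of which $\xi$ is constant. The functions $c\mathbf 1_{O_l}$ are continuous, since $c$ vanishes on the boundary of $O_l$. Fix $k_0$ with $2^{-k_0}<\varepsilon$, and choose $i(l)$ such that $\xi_{k_0,i(l)}>0$ on $O_l$. Define $a_{k,i}=\sum_{z\in Z_k}c_{(k,i,z)}$, and then add $c\mathbf 1_{O_l}$ to $a_{k_0,i(l)}$ for each $l$. The resulting family is finite, nonnegative and carried by $\xi$, and its sum is $1$. At every point of $K$ we have
\[
N-T-\sum_{k,i}a_{k,i}v_{k,i}=\sum_{\alpha=(k,i,z)}c_\alpha\,(T(z)-T)+\sum_\alpha c_\alpha d_\alpha-\sum_lc\mathbf 1_{O_l}v_{k_0,i(l)}.
\]
The first sum on the right has the form $\sum_jt_jw_j$ with $|t_j|\leq1$, and the third has at most one nonzero term. So each of the three sums has $F$-norm less than $\varepsilon$. By \eqref{eq:large}, $\|N(x)-T(x)\|\geq\varepsilon$ for some $x$.
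\end{proof}

\begin{theorem}\label{thm:obstruction}
Let $K$ be a compact and $Y$ a TVS. Assume one of the following.
\begin{itemize}
\item[(i)] $K$ is not a C-space, and $Y$ has a subspace $Y_0$ isomorphic to $\ell_p$ for some $0<p<1$.
\item[(ii)] $K$ is strongly infinite dimensional, and $Y$ has a metrizable subspace $Y_0$ that is not locally convex.
\end{itemize}
Then there is a neighborhood $U$ of $0$ in $Y$ for which both of the following hold.
\begin{itemize}
\item[(a)] There are a constraint $\Phi$ and a compatible map $T$ such that no finite rank map $N$ satisfies \eqref{eq:main}. If $Y_0$ is complete, we can arrange that $T(x)\in\Phi(x)$ for all $x$. In case {\rm(i)} we can arrange, in addition, that every $\Phi(x)$ is closed.
\item[(b)] There are a countable family $\mathcal G$ of finite rank maps and a constant map $T$ satisfying \eqref{eq:pointwise}, such that no $F\in C(K)\mathcal G$ satisfies $T(x)-F(x)\in U$ for all $x\in K$.
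\end{itemize}
\end{theorem}
\begin{proof}
All the sets and maps that we construct lie in $Y_0$, and every ball of $Y_0$ centered at $0$ contains a set of the form $U\cap Y_0$. In case (i), $Y_0$ is complete and hence closed in $Y$. So we may assume that $Y=Y_0$.

\emph{Case} (ii). Take $\varepsilon_0$, $n_k$, $v_{k,i}$ and $b_k$ from Lemma~\ref{lem:averages}, and then $\xi$ and $s$ from Lemma~\ref{lem:coincidence}. Let $(a_{k,i})$ be a finite family carried by $\xi$, let $x$ be the point given by Lemma~\ref{lem:coincidence}, and put $m_k=\sum_i|a_{k,i}(x)|$ for $k\geq1$. Then
\begin{equation}\label{eq:level}
\sum_ia_{k,i}(x)s_{k,i}(x)v_{k,i}=\sum_i|a_{k,i}(x)|v_{k,i}=m_kb_k.
\end{equation}
If the family is nonnegative with sum $1$, then $\sum_{k,i}a_{k,i}(x)v_{k,i}$ is a convex combination of the $b_k$, and its $F$-norm is at least $\varepsilon_0$. Lemma~\ref{lem:constraint} with $\varepsilon=\varepsilon_0/4$ proves (a).

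For (b), let $T$ be constantly equal to $-b_0$, and let $\mathcal G$ consist of the maps
\[
g_{k,i}=\xi_{k,i}\,(-b_0+2s_{k,i}v_{k,i}),\qquad k\geq1,\ 1\leq i\leq n_k.
\]
For every $x$ and $k$ there is an $i$ with $\xi_{k,i}(x)>0$, and then $g_{k,i}(x)/\xi_{k,i}(x)$ is within $2^{1-k}$ of $-b_0$. So \eqref{eq:pointwise} holds. Every $F\in C(K)\mathcal G$ has the form $\sum_{k,i}a_{k,i}(-b_0+2s_{k,i}v_{k,i})$ for a finite family carried by $\xi$. At the point $x$ where \eqref{eq:level} holds, we have
\[
F(x)-T(x)=\sum_{k\geq0}t_kb_k,\qquad t_0=1-\sum_{k,i}a_{k,i}(x),\qquad t_k=2m_k\quad(k\geq1).
\]
With $M=\sum_{k\geq1}m_k$, the sum $t$ of the $t_k$ satisfies $t\geq1+M$. Moreover, $|t_0|\leq1+M\leq t$ and $0\leq t_k\leq2M\leq2t$ for $k\geq1$. Lemma~\ref{lem:averages} gives $\|F(x)-T(x)\|\geq\varepsilon_0$.

\emph{Case} (i). Take $\xi$ from Lemma~\ref{lem:notC}. Choose distinct unit basis vectors $e_0$ and $e_{k,i}$ of $\ell_p$, leaving infinitely many unused, and set $v_{k,i}=2^{-k/p}e_{k,i}$. For (b), let $T$ be constantly equal to $e_0$, and let $g_{k,i}=\xi_{k,i}(e_0+v_{k,i})$. As before, \eqref{eq:pointwise} holds. Every $F\in C(K)\mathcal G$ has the form $\sum_{k,i}a_{k,i}(e_0+v_{k,i})$ for a finite family carried by $\xi$, and
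\[
\|F(x)-T(x)\|=\Big|1-\sum_{k,i}a_{k,i}(x)\Big|^p+\sum_{k,i}2^{-k}|a_{k,i}(x)|^p.
\]
If this were less than $1/2$ for all $x$, we would have $\sum_{k,i}|a_{k,i}|>1/2$ everywhere, in contradiction with Lemma~\ref{lem:notC}. This proves (b). The same lemma gives \eqref{eq:large} with $\varepsilon=1/4$, even for families that are not finite. So Lemma~\ref{lem:constraint} proves (a), apart from closedness.

To obtain closed sets, we choose the vectors $w_j$ and $d_\alpha$ in the proof of Lemma~\ref{lem:constraint} to be small nonzero multiples of distinct unused basis vectors. We check that the proof then applies to the constraint $\overline{\Phi(x)}$. An element $cT(x)+\sum_\alpha c_\alpha y_\alpha$ of $\Phi(x)$ has coordinates
\[
c_\alpha,\qquad\sum_{z\in Z_k}c_{(k,i,z)},\qquad h_j(x)+\sum_{\alpha=(k,i,z)}c_\alpha\,(h_j(z)-h_j(x))
\]
along $d_\alpha$, $v_{k,i}$ and $w_j$, respectively. Along a convergent sequence in $\Phi(x)$, each $c_\alpha$ converges, and the limits are nonnegative with sum at most $1$. The third expression also passes to the limit. Indeed, each level $k$ has finitely many indices, and $|h_j(z)-h_j(x)|^p\|w_j\|<2^{-k}$ for the active ones. Hence a finite rank map $N$ with $N(x)\in\overline{\Phi(x)}$ still has an expansion \eqref{eq:expansion}, in which the sum may be infinite and is taken coordinatewise.

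The sequence $(c_\alpha(x))$ is the image of $N(x)$ under a linear map from the finite dimensional space $\spn N(K)$ into $\ell_1$. So $x\mapsto(c_\alpha(x))$ is a continuous finite rank map into $\ell_1$. It follows again that $c=1-\sum_\alpha c_\alpha$ is continuous and that $cT$ has finite rank. The last paragraph of the proof of Lemma~\ref{lem:constraint} now applies, since here \eqref{eq:large} does not require the family to be finite.
\end{proof}

Theorem~\ref{thm:obstruction} and the results of Section~3 together give the following characterizations. We say that a pair $(K,Y)$ \emph{admits constrained approximation} if \eqref{eq:main} has a finite rank solution $N$ for every constraint $\Phi$, every compatible $T$ and every $U$. We say that it has the \emph{Stone--Weierstrass property} if, for every $\mathcal G$, each $T\in C(K,Y)$ satisfying \eqref{eq:pointwise} lies in the closure of $C(K)\mathcal G$. Every compact embeds in a TVS, for instance in a product of lines, so the results of Section~3 apply to abstract compacts.

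\begin{theorem}\label{thm:characterization}
Let $0<p<1$. For a compact $K$, the following are equivalent.
\begin{itemize}
\item[(1)] $K$ is a C-space.
\item[(2)] The conclusions of Theorems~\ref{thm:constraints} and~\ref{thm:dictionary} hold over $K$ for every TVS $Y$.
\item[(3)] The pair $(K,\ell_p)$ admits constrained approximation.
\item[(4)] The pair $(K,\ell_p)$ has the Stone--Weierstrass property.
\end{itemize}
For a metrizable TVS $Y$, the following are equivalent.
\begin{itemize}
\item[(1$'$)] $Y$ is locally convex.
\item[(2$'$)] The conclusions of Theorems~\ref{thm:constraints} and~\ref{thm:dictionary} hold for $Y$ over every compact $K$.
\item[(3$'$)] The pair $(Q,Y)$ admits constrained approximation.
\item[(4$'$)] The pair $(Q,Y)$ has the Stone--Weierstrass property.
\end{itemize}
\end{theorem}
\begin{proof}
In each list, the first statement implies the second by Theorems~\ref{thm:constraints} and~\ref{thm:dictionary}. The second implies the third and the fourth, because the approximators have finite rank in one theorem and lie in $C(K)\mathcal G$ in the other. If the first statement fails, then both the third and the fourth fail by Theorem~\ref{thm:obstruction}.
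\end{proof}

In this theorem $\ell_p$ can be replaced by any TVS containing a copy of it, such as $L_p[0,1]$, and $Q$ by any strongly infinite dimensional compact. For metrizable $Y$, the only pairs that we leave undecided are those where $K$ is neither a C-space nor strongly infinite dimensional, and $Y$ is non-locally convex but contains no $\ell_p$ with $p<1$.

We note finally that unconstrained approximation is always possible for the two test cases in Theorem~\ref{thm:characterization}. A continuous map from a compact into $\ell_p$ is the uniform limit of its coordinate truncations. A continuous map from $Q$ into any TVS is the uniform limit of its compositions with the projections onto finite dimensional cubes, where Theorem~\ref{thm:dictionary} applies. In these cases the failure is therefore due entirely to the constraint or to the prescribed decoder.

\begin{thebibliography}{99}

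\bibitem{AG} D.~F. Addis and J.~H. Gresham, \emph{A class of infinite-dimensional spaces. Part I: Dimension theory and Alexandroff's problem}, Fund. Math. \textbf{101} (1978), 195--205.

\bibitem{BG} M.~J. Baghbanbashi and A.~Ghorbanalizadeh, \emph{Density of neural network classes on compact subsets of topological vector spaces}, arXiv:2605.22482 (2026).

\bibitem{Browder} F.~E. Browder, \emph{The fixed point theory of multi-valued mappings in topological vector spaces}, Math. Ann. \textbf{177} (1968), 283--301.

\bibitem{Buck} R.~C. Buck, \emph{Approximation properties of vector valued functions}, Pacific J. Math. \textbf{53} (1974), 85--94.

\bibitem{Cauty} R.~Cauty, \emph{Un espace m\'etrique lin\'eaire qui n'est pas un r\'etracte absolu}, Fund. Math. \textbf{146} (1994), 85--99.

\bibitem{Chen-Chen} T.~Chen and H.~Chen, \emph{Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems}, IEEE Trans. Neural Networks \textbf{6} (1995), 911--917.

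\bibitem{DvM} T.~Dobrowolski and J.~van Mill, \emph{Selections and near-selections in metric linear spaces without local convexity}, Fund. Math. \textbf{192} (2006), 215--232.

\bibitem{Engelking} R.~Engelking, \emph{Theory of Dimensions, Finite and Infinite}, Heldermann, 1995.

\bibitem{Gutev} V.~Gutev, \emph{Near-selection theorems for C-spaces}, Colloq. Math. \textbf{169} (2022), 171--187.

\bibitem{GV} V.~Gutev and V.~Valov, \emph{Continuous selections and C-spaces}, Proc. Amer. Math. Soc. \textbf{130} (2002), 233--242.

\bibitem{Haver} W.~E. Haver, \emph{A covering property for metric spaces}, Lecture Notes in Math. 375, Springer, 1974, 108--113.

\bibitem{HN} M.~Hinterm\"uller and J.~Ning, \emph{Constrained neural parameterization for optimization in function spaces}, arXiv:2606.00855 (2026).

\bibitem{Ismailov} V.~Ismailov, \emph{Universality of shallow and deep neural networks on non-Euclidean spaces}, arXiv:2602.23381 (2026).

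\bibitem{Kalton} N.~J. Kalton, \emph{Basic sequences in $F$-spaces and their applications}, Proc. Edinburgh Math. Soc. (2) \textbf{19} (1974), 151--167.

\bibitem{KPR} N.~J. Kalton, N.~T. Peck and J.~W. Roberts, \emph{An $F$-space Sampler}, Cambridge University Press, 1984.

\bibitem{Khan} L.~A. Khan, \emph{On approximation in weighted spaces of continuous vector-valued functions}, Glasgow Math. J. \textbf{29} (1987), 65--68.

\bibitem{Klee} V.~Klee, \emph{Leray--Schauder theory without local convexity}, Math. Ann. \textbf{141} (1960), 286--296.

\bibitem{Kovachki} N.~B. Kovachki, S.~Lanthaler and A.~M. Stuart, \emph{Operator learning: Algorithms and analysis}, Handbook of Numerical Analysis \textbf{25} (2024), 419--467.

\bibitem{Kratsios} A.~Kratsios, B.~Zamanlooy, T.~Liu and I.~Dokmani\'c, \emph{Universal approximation under constraints is possible with transformers}, International Conference on Learning Representations, 2022.

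\bibitem{Sparsemax} A.~F.~T. Martins and R.~F. Astudillo, \emph{From softmax to sparsemax: A sparse model of attention and multi-label classification}, International Conference on Machine Learning, 2016.

\bibitem{HardNet} Y.~Min and N.~Azizan, \emph{HardNet: Hard-constrained neural networks with universal approximation guarantees}, arXiv:2410.10807.

\bibitem{Nash} J.~Nash, \emph{Non-cooperative games}, Ann. of Math. (2) \textbf{54} (1951), 286--295.

\bibitem{OP} V.~Luz Oliveira and V.~G. Pestov, \emph{On finite-dimensional encoding/decoding theorems for neural operators}, arXiv:2602.00068 (2026).

\bibitem{Pinkus} A.~Pinkus, \emph{Approximation theory of the MLP model in neural networks}, Acta Numer. \textbf{8} (1999), 143--195.

\bibitem{Prolla} J.~B. Prolla, \emph{Approximation of Vector Valued Functions}, North-Holland, 1977.

\bibitem{Rudin} W.~Rudin, \emph{Functional Analysis}, 2nd ed., McGraw-Hill, 1991.

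\bibitem{Saini} S.~Saini, \emph{A universal approximation theorem for neural networks with outputs in locally convex spaces}, arXiv:2603.07242 (2026).

\bibitem{Shuchat} A.~H. Shuchat, \emph{Approximation of vector-valued continuous functions}, Proc. Amer. Math. Soc. \textbf{31} (1972), 97--103.

\bibitem{TTK} V.~Timofte, A.~Timofte and L.~A. Khan, \emph{Stone--Weierstrass and extension theorems in the nonlocally convex case}, J. Math. Anal. Appl. \textbf{462} (2018), 1536--1554.

\bibitem{Uspenskij} V.~V. Uspenskij, \emph{A selection theorem for C-spaces}, Topology Appl. \textbf{85} (1998), 351--374.

\bibitem{Zappala} E.~Zappala, \emph{Universal approximation of continuous maps between topological vector spaces}, arXiv:2609.07942 (2026).

\end{thebibliography}

\end{document}
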